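# A Short Proof that Adaptive Clipping Preserves Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Robust Clipping (ARC), due to Allouah et al. (2025), shortens the longest gradients received by a server before they are aggregated. Its central guarantee is that an $(f,\kappa)$-robust aggregation rule preceded by ARC is $\left(f,\kappa+\frac{2f}{n-2f}\right)$-robust. The published proof uses four lemmas and a repeated case analysis. We obtain the same constant from three short inequalities, by tracking the variance of the part of each gradient that clipping removes. We also give a short proof of the learning guarantee of ARC under bounded initial gradients. That proof needs no descent analysis, applies to every iterate, and remains valid when clipping is switched off.

## 1 Introduction

In federated learning, a server trains a model from gradients reported by $n$ workers. If up to $f$ of them may lie, averaging is unsafe, and the server uses a robust aggregation rule instead (Blanchard et al., 2017; Yin et al., 2018). Such a rule is commonly assessed through *$(f,\kappa)$-robustness*, which bounds its squared error by $\kappa$ times the variance of the honest inputs (Allouah et al., 2023a).

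Allouah et al. (2025) studied the effect of clipping the inputs first. They showed that a fixed threshold destroys $(f,\kappa)$-robustness, whereas their input-dependent scheme, ARC, increases $\kappa$ by at most $2f/(n-2f)$. Their proof estimates the variance that clipping removes and the bias that it creates, and then matches the two estimates. The argument splits according to whether the honest mean lies inside the clipping ball, although the final constant is the same in both cases. *Is there a single reason why the lost variance pays for the bias?*

There is one. Each input is the sum of its clipped version and a *residual*, and the variance of the residuals controls both quantities. Our results follow, and Section 5 compares them with earlier work.

**Main results & contributions.** We reprove both theorems in the main text of Allouah et al. (2025), without invoking any of their lemmas.

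*(1) Preservation of robustness.* We prove their main theorem (Theorem 3.2 there) with its exact constant. The proof consists of one expansion of a square, the triangle inequality and Cauchy–Schwarz. It applies equally to projection onto any closed convex set.

*(2) Learning guarantee.* We derive their Theorem 5.2 from a single recursion on the size of the honest gradients. The bound then holds for every $(f,\kappa)$-robust rule, every iterate and every choice of clipping thresholds.

## 2 Setting and Background

Let $n>2f\ge 0$ be integers, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^d$. For $z=(z_1,\dots,z_n)\in(\mathbb R^d)^n$ and a nonempty set $S\subseteq[n]$, write

$$
\bar z_S=\frac1{|S|}\sum_{i\in S}z_i,\qquad \sigma_S(z)^2=\frac1{|S|}\sum_{i\in S}\|z_i-\bar z_S\|^2 .
$$

**Definition 2.1** (Allouah et al., 2023a). Let $\kappa\geq0$. A rule $\mathbf F:(\mathbb R^d)^n\to\mathbb R^d$ is *$(f,\kappa)$-robust* if, for every input $x$ and every $S\subseteq[n]$ of size $n-f$,

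$$
\|\mathbf F(x)-\bar x_S\|\le\sqrt\kappa\,\sigma_S(x).
$$

**Learning problem.** The rest of this section is needed only for Section 4. An unknown set $\mathcal H$ of $n-f$ workers is honest. Each $i\in\mathcal H$ holds a loss $\mathcal L_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. The server seeks an approximate stationary point of their average $\mathcal L_{\mathcal H}$, whose minimum value is $\mathcal L^*_{\mathcal H}$. The losses have *$(G,B)$-gradient dissimilarity* if, for all $\theta$,

$$
\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2 .
$$

**Robust distributed gradient descent (Robust-DGD).** The server starts at $\theta_1$. In step $t=1,\dots,T$ it receives $g_t=(g_t^{(1)},\dots,g_t^{(n)})$, where $g_t^{(i)}=\nabla\mathcal L_i(\theta_t)$ for $i\in\mathcal H$ and the other entries are arbitrary. It computes an aggregate $R_t$ of $g_t$ and sets $\theta_{t+1}=\theta_t-\gamma R_t$, with step size $\gamma\ge0$. The output $\hat\theta$ is drawn uniformly from $\theta_1,\dots,\theta_T$.

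## 3 Adaptive Robust Clipping and its Robustness

For $C\ge0$, let $\mathbf{Clip}_C$ replace each input $x_i$ of norm greater than $C$ by $Cx_i/\|x_i\|$ and leave the others unchanged.

**Definition of ARC.** Put $k=\lfloor 2(f/n)(n-f)\rfloor$. Then $\mathbf{ARC}(x)=\mathbf{Clip}_C(x)$, where $C$ is the $(k+1)$-th largest of $\|x_1\|,\dots,\|x_n\|$, counted with multiplicity. In particular, ARC changes at most $k$ inputs.

**Theorem 3.1** (Theorem 3.2 of Allouah et al., 2025). *For every $(f,\kappa)$-robust rule $\mathbf F$, the composition $\mathbf F\circ\mathbf{ARC}$ is $\left(f,\kappa+\frac{2f}{n-2f}\right)$-robust.*

**Idea of the proof.** Write $x=y+r$, where $y$ is the clipped input. The residuals $r_i$ point out of the clipping ball, so $y$ and $r$ have nonnegative covariance. Their variances therefore add up to at most that of $x$. The variance of $y$ pays for the error of $\mathbf F$. The variance of $r$ pays for the bias, because a family with many zero entries cannot have a large mean and a small variance.

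Only the convexity of the ball matters in this argument, which gives the following extension.

**Proposition 3.2.** *Let $\mathbf F$ be $(f,\kappa)$-robust, and fix an input $x$ and a set $S$ of size $n-f$. Let $K\subseteq\mathbb R^d$ be nonempty, closed and convex, possibly depending on $x$, and let $y_i$ be the Euclidean projection of $x_i$ onto $K$. If $x_i\notin K$ for at most $p|S|$ indices $i\in S$, where $0\le p<1$, then*

$$
\|\mathbf F(y)-\bar x_S\|^2\le\Big(\kappa+\frac p{1-p}\Big)\sigma_S(x)^2 .
$$

This covers coordinate-wise clipping, layer-wise clipping and clipping around an arbitrary center. Both results are proved in Appendix A.

## 4 Learning Guarantee of Robust-DGD with ARC

The second theorem of Allouah et al. (2025) is expressed through the quantities

$$
\mathsf{BP}=\frac1{2+B^2},\qquad
\varepsilon_o=\frac14\cdot\frac{G^2(f/n)}{1-(2+B^2)(f/n)},\qquad
\Psi(G,B,\rho)=640\Big(1+\frac1{B^2}\Big)^2\Big(1+\frac{B^2\rho^2}{G^2}\Big).
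$$

Here $\mathsf{BP}$ is the breakdown point and $\varepsilon_o$ is the worst-case lower bound on the error under $(G,B)$-gradient dissimilarity (Allouah et al., 2023b). We use them only as notation. The theorem says that, with bounded initial gradients, the error falls below $\varepsilon_o$ when $f/n$ is close enough to $\mathsf{BP}$. We deduce it from the following estimate.

**Lemma 4.1 (Gradient growth).** *Let $\mathbf F$ be $(f,\kappa)$-robust, and run Robust-DGD with $R_t=\mathbf F(\mathbf{Clip}_{C_t}(g_t))$ for arbitrary thresholds $C_t\in[0,\infty]$. If $\max_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta_1)\|\le\zeta$, then for all $t\le T$,*

$$
\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|\le\zeta\exp\big(\gamma LT\sqrt{1+\kappa}\big).
$$

**Theorem 4.2** (strengthening Theorem 5.2 of Allouah et al., 2025). *Let $G,B>0$, and suppose that $\mathcal L_{\mathcal H}(\theta_1)-\mathcal L_{\mathcal H}^*\le\Delta_o$ and $\max_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta_1)\|\le\zeta$. Fix $\xi_o,\upsilon\in(0,1)$ and put*

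$$
\rho=\zeta\exp\Big(\frac{(2+B^2)\Delta_oL}{(1-\xi_o)G^2}\Big).
$$

*Assume that $f/n=(1-\xi)\mathsf{BP}$ with $0<\xi\le\min\{\upsilon/\Psi(G,B,\rho),\,\xi_o\}$. Let $\mathbf F$ be $(f,\kappa)$-robust, and run Robust-DGD with the rule $\mathbf F\circ\mathbf{ARC}$, with $T\ge\frac{\Delta_oL}{\kappa G^2}$ and $\gamma=\min\{\frac{\Delta_o}{\kappa G^2T},\frac1L\}$. Then*

$$
\max_{t\le T}\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le\rho^2\le\frac{\upsilon\,\varepsilon_o}{159}.
$$

*In particular, $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\upsilon\,\varepsilon_o$.*

The original theorem is the last assertion for four particular $(f,\kappa)$-robust rules: trimmed mean, coordinate-wise median, geometric median and Multi-Krum, each preceded by nearest-neighbor mixing. The proofs are in Appendix B.

**Scope of Theorem 4.2.** Lemma 4.1 allows $C_t=\infty$, so the same guarantee holds for Robust-DGD without clipping. It also holds at $\theta_1$. The reason is that $\varepsilon_o$ diverges as $f/n$ approaches $\mathsf{BP}$, while the prescribed step size keeps the gradient norm below $\rho$. This particular bound therefore does not separate ARC from unclipped aggregation. The observation has no bearing on the experimental gains reported for ARC.

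## 5 Related Work

The closest work is Allouah et al. (2025), which contains the only earlier proofs of these theorems that we know. Their proof of Theorem 3.1 runs through their Lemmas B.1–B.4. It separates the cases $\|\bar x_S\|\le C$ and $\|\bar x_S\|>C$ three times, applies Young's inequality with two tuned parameters, and treats $\kappa=0$ apart. We keep their division of the error into aggregation error and clipping bias, and the first inequality in (3) below is essentially their Lemma B.3. What we add is the variance of the residuals as an intermediate quantity, which removes all of these case distinctions and tuned parameters. Their Lemma B.1 is the special case of Proposition 3.2 in which $K$ is a ball centered at the origin.

Their proof of the learning guarantee combines the robustness theorem, a bound on the output of ARC, a growth estimate, a descent argument and explicit upper bounds on $\kappa$. It also assumes $\|\mathbf F(x)\|\le\max_i\|x_i\|$, which they arrange by modifying $\mathbf F$ if necessary. We retain only the idea of the growth estimate (their Lemma C.3). Measuring the gradients by their root mean square, in place of their maximum, lets us run it directly from Definition 2.1.

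The elementary ingredients of our proof are classical. Inequality (2) is an averaged form of the firm nonexpansiveness of projections (Bauschke & Combettes, 2017). For the decrease of variance under scalar truncation, see Chow & Studden (1969). Zhang et al. (2024, Lemma A.1) use nonexpansiveness to bound the variance of the clipping residual alone, in private optimization. Inequality (3) is the standard second-moment argument, which also underlies resilience bounds in robust statistics (Zhu et al., 2020, Lemma C.2).

Among more recent papers, Gaucher et al. (2025) analyze a clipped sum with a similar adaptive threshold. Their error bound is in terms of the second moment, and it does not concern composition with a general rule. Gaucher et al. (2026) study pre-aggregation by mixing, and Bareilles et al. (2026) study the best robustness coefficient of Multi-Krum.

## 6 Conclusion & Discussion

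ARC preserves robustness because it projects onto a convex set and moves only a limited fraction of the honest inputs. The first property lets the clipped vectors and the residuals share the honest variance, and the second bounds the bias by the residuals' share. The learning guarantee under bounded initial gradients follows from a growth estimate that every robust rule satisfies.

**Future direction.** Since Theorem 4.2 also holds without clipping, explaining the observed advantage of ARC calls for a guarantee that unclipped rules provably fail.

## Appendix A. Proofs for Section 3

**Notation.** Once $S$ is fixed, we omit it from $\bar z_S$ and $\sigma_S(z)$. We write $M(z)$ for the root mean square of $z$ over $S$, so that

$$
M(z)^2=\frac1{|S|}\sum_{i\in S}\|z_i\|^2=\|\bar z\|^2+\sigma(z)^2. \tag{1}
$$

### A.1 Proof of Theorem 3.1

Fix an input $x$ and a set $S$ of size $n-f$. Let $y=\mathbf{ARC}(x)$, with threshold $C$, and put

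$$
r_i=x_i-y_i,\qquad p=\frac{2f}n<1,\qquad \lambda=\frac p{1-p}=\frac{2f}{n-2f}.
$$

**The variance splits.** Whenever $r_i\ne0$, we have $y_i=Cr_i/\|r_i\|$. Since $\|\bar y\|\le C$, it follows that $\langle r_i,y_i\rangle=C\|r_i\|\ge\langle r_i,\bar y\rangle$ for every $i$. Expand the square of $x_i-\bar x=(y_i-\bar y)+(r_i-\bar r)$ and use $\sum_{i\in S}(y_i-\bar y)=0$ to obtain

$$
\sigma(x)^2=\sigma(y)^2+\sigma(r)^2+\frac2{|S|}\sum_{i\in S}\langle r_i,y_i-\bar y\rangle\ \ge\ \sigma(y)^2+\sigma(r)^2. \tag{2}
$$

**The residuals are sparse.** At most $k\le p|S|$ of the $r_i$ are nonzero. Cauchy–Schwarz over the nonzero terms, followed by (1), gives

$$
\|\bar r\|^2\le p\,M(r)^2=p\|\bar r\|^2+p\,\sigma(r)^2,\qquad\text{hence}\qquad\|\bar r\|\le\sqrt\lambda\,\sigma(r). \tag{3}
$$

**Conclusion.** We have $\bar x=\bar y+\bar r$. Apply the robustness of $\mathbf F$ to $y$ together with (3), and then Cauchy–Schwarz in $\mathbb R^2$ together with (2):

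$$
\|\mathbf F(y)-\bar x\|\le\|\mathbf F(y)-\bar y\|+\|\bar r\|\le\sqrt\kappa\,\sigma(y)+\sqrt\lambda\,\sigma(r)\le\sqrt{\kappa+\lambda}\;\sigma(x). \tag{4}
$$

This is the claim. $\qquad\blacksquare$

### A.2 Proof of Proposition 3.2

Put $r_i=x_i-y_i$ and $\lambda=p/(1-p)$. Projection onto a closed convex set satisfies $\langle r_i,y_i-z\rangle\ge0$ for all $z\in K$. Taking $z=\bar y\in K$ gives (2). At most $p|S|$ of the $r_i$ with $i\in S$ are nonzero, which gives (3). Then (4) follows as before. $\qquad\blacksquare$

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

Take $S=\mathcal H$ and $y=\mathbf{Clip}_{C_t}(g_t)$. Clipping increases no norm, so robustness, Cauchy–Schwarz and (1) give

$$
\|R_t\|\le\|\bar y\|+\sqrt\kappa\,\sigma(y)\le\sqrt{1+\kappa}\,M(y)\le\sqrt{1+\kappa}\,M(g_t).
$$

In step $t$, each honest gradient moves by at most $\gamma L\|R_t\|$. By the triangle inequality for $M$,

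$$
M(g_{t+1})\le M(g_t)+\gamma L\|R_t\|\le\big(1+\gamma L\sqrt{1+\kappa}\big)M(g_t).
$$

The lemma follows from $M(g_1)\le\zeta$, from $1+u\le e^u$, and from $\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|=\|\bar g_t\|\le M(g_t)$. $\qquad\blacksquare$

### B.2 Proof of Theorem 4.2

**The gradients stay below $\rho$.** Since $\xi<1$, we have $f\ge1$. We need the standard lower bound on $\kappa$ (Allouah et al., 2023a, Proposition 6), and include its proof. Give $\mathbf F$ an input made of $n-f$ zeros and $f$ copies of a unit vector. Choosing $S$ to be the zeros shows that the output is $0$. Choosing $S$ to contain all the unit vectors then gives $q^2\le\kappa q(1-q)$, where $q=f/(n-f)$. Equivalently, $1+\kappa\le\kappa/q$, and so

$$
\sqrt{1+\kappa}\le1+\kappa\le\frac{\kappa n}f .
$$

As $\gamma T\le\Delta_o/(\kappa G^2)$ and $\xi\le\xi_o$, we obtain

$$
\gamma LT\sqrt{1+\kappa}\le\frac{\Delta_oL}{G^2}\cdot\frac nf\le\frac{(2+B^2)\Delta_oL}{(1-\xi_o)G^2}.
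$$

Lemma 4.1 now gives $\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|\le\rho$ for all $t\le T$.

**The target exceeds $\rho^2$.** Write $\Psi=\Psi(G,B,\rho)$. Substituting $f/n=(1-\xi)\mathsf{BP}$ gives $\varepsilon_o=\frac{(1-\xi)G^2}{4\xi(2+B^2)}$. Since $\upsilon\ge\xi\Psi$,

$$
\upsilon\,\varepsilon_o\ \ge\ \frac{(1-\xi)G^2\,\Psi}{4(2+B^2)}\ =\ 160(1-\xi)\,\frac{(1+B^2)^2}{B^2(2+B^2)}\Big(\frac{G^2}{B^2}+\rho^2\Big)\ \ge\ 159\rho^2 .
$$

The last step uses $(1+B^2)^2\ge B^2(2+B^2)$ and $\xi\le\upsilon/\Psi<1/640$. Finally, $\hat\theta$ is one of $\theta_1,\dots,\theta_T$, so the bound in expectation follows. $\qquad\blacksquare$
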